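# The Sharp Lipschitz Constant for Feasibility of Quasi-equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A quasi-equilibrium problem is feasible when its constraint mapping $K$ has a fixed point. Let $K$ map a bounded closed convex set to its nonempty closed convex subsets, have a $\Delta$-closed graph, and be $L$-Lipschitz for the Hausdorff distance. In a Hilbert space the problem is then feasible for every $L$. We prove that in the class of Hadamard spaces feasibility is guaranteed exactly when $L\le 1$: for each $L>1$, some bounded finite-dimensional Hadamard space has an $L$-Lipschitz, $\Delta$-continuous self-mapping without fixed points. We also prove a substitute that holds for such $K$ in every Hadamard space and for every $L$: there are points $x$ and $y\in K(x)$ at which all $\Delta$-continuous real functions agree.

**Keywords:** $\Delta$-convergence, Fixed point, Hadamard space, Multivalued mapping, Quasi-equilibrium problem.

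**2020 Mathematics subject classification:** 47H10, 53C23, 90C33.

## 1. INTRODUCTION

A Hadamard space is a complete geodesic metric space $(X,d)$ in which
$$d^2((1-t)x\oplus ty,z)\le (1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)$$
for all $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$.

We use the following standard facts [4, 6]. Segments are unique, and
$$d((1-t)x\oplus ty,(1-t)x'\oplus ty')\le(1-t)d(x,x')+td(y,y').\tag{1.1}$$
The projection $P_A$ onto a nonempty closed convex set $A$ is nonexpansive, and
$$d^2(x,P_Az)\le d^2(x,z)-d^2(z,A),\qquad x\in A.\tag{1.2}$$
A probability vector $\lambda$ on a finite subset of $X$ has a barycenter $\operatorname{bar}\lambda$. It depends continuously on $\lambda$ and lies in every closed convex set containing the support of $\lambda$.

**Definition 1.1.** [14] A bounded sequence $\{x_n\}$ $\Delta$-converges to $x$, written $x_n\xrightarrow{\Delta}x$, if $x$ minimizes $\limsup_k d(x_{n_k},\cdot)$ for every subsequence. Equivalently,
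$$\liminf_{n\to\infty}\big(d(x_n,y)-d(x_n,x)\big)\ge0,\qquad\forall y\in X.\tag{1.3}$$

We understand *$\Delta$-closed* and *$\Delta$-continuous* in the sequential sense. By (1.3), if $x_n\xrightarrow{\Delta}x$, then $y_n\xrightarrow{\Delta}x$ whenever $d(x_n,y_n)\to0$, and also whenever $y_n\in[x_n,x]$.

**Lemma 1.2.** *Let $C$ be a bounded closed convex subset of a Hadamard space.*

*(i)* ([14], [4]) *Every sequence in $C$ has a subsequence that $\Delta$-converges to a point of $C$.*

*(ii)* ([16], Corollary 5.3) *Every family of $\Delta$-closed subsets of $C$ with the finite intersection property has a common point.*

By (i), a $\Delta$-continuous function $C\to\mathbb R^m$ is uniformly continuous. By (i) and the squared form of (1.3), $\Delta$-convergence in a finite $\ell^2$-product is coordinatewise.

From now on $C\subset X$ is nonempty, bounded, closed and convex. Given $K:C\to2^C$ and a bifunction $f$, the quasi-equilibrium problem $\mathrm{QEP}(f,K)$ asks for a point $x^*\in K(x^*)$ with $f(x^*,y)\ge0$ for all $y\in K(x^*)$. We call it *feasible* if $\mathrm{Fix}(K)=\{x:x\in K(x)\}$ is nonempty.

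Mohammadi and Eskandani [18] approximate solutions of this problem in Hadamard spaces. Feasibility is built into their hypothesis that $K$ is quasi-nonexpansive and demiclosed. In their Example 4.4, the values of $K$ are balls that depend on $x$ in a Lipschitz way. We ask whether regularity of this kind is enough to make the problem feasible. Consider the following conditions.

K1: $K(x)$ is nonempty, closed and convex for all $x\in C$.

K2: The graph of $K$ is $\Delta$-closed in $C\times C$.

K3: $K$ is $L$-Lipschitz for the Hausdorff distance.

K4: $K$ is lower semicontinuous, i.e. $d(y,K(\cdot))$ is upper semicontinuous for all $y\in C$.

K2 implies demiclosedness, and K3 implies K4. In a Hilbert space, K1 and K2 already give feasibility, by the theorem of Fan [9] and Glicksberg [10] in the weak topology. So the value of $L$ plays no role there. In particular, the fixed-point-free Lipschitz mappings of Lin and Sternfeld [15] on bounded subsets of Hilbert space are not weakly continuous.

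In Hadamard spaces, fixed points are known to exist under metric compactness [3, 20], for nonexpansive mappings with compact values [8], and for mappings whose iterates share a Lipschitz constant below $\pi/2$ [17]. Existence of equilibria for constant $K$ is treated in [12]. Lytchak and Petrunin [16] showed that the topology of $\Delta$-convergence need not be Hausdorff. None of these results decides our question for $L>1$.

We prove that K1–K3 guarantee feasibility in all Hadamard spaces if and only if $L\le1$. The case $L\le 1$ is a standard argument, and the new part is the failure for every $L>1$. We also prove that K1, K2 and K4 always give points $x$ and $y\in K(x)$ that no $\Delta$-continuous function separates. This is a nonlinear counterpart of the weak approximate fixed point theorems for linear spaces [5], and it needs no assumption on the weak topology.

Section 2 contains the positive result. Section 3 constructs a five-dimensional Hadamard space and computes its $\Delta$-limits. Section 4 builds a fixed-point-free mapping on that space and derives the sharp constant.

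## 2. FEASIBILITY UP TO $\Delta$-CONTINUOUS FUNCTIONS

In this section we approximate the identity of $C$, as seen by a $\Delta$-continuous function, by a mapping that factors through a polytope. We cannot rely on projections onto convex hulls of finite sets, which may even be noncompact [11]. Instead we take many short steps toward a growing sequence of finite sets.

**Lemma 2.1.** *Let $\theta:C\to\mathbb R^m$ be $\Delta$-continuous, $G\subset C$ finite and nonempty, and $\gamma>0$. There is a finite set $E\subset C$ such that for every $z\in C$ some $x\in E$ satisfies*
$$d^2(z,x)\le d^2(z,G)+\gamma\qquad\text{and}\qquad|\theta(y)-\theta(z)|\le\gamma,\quad\forall y\in[z,x].\tag{2.1}$$

*Proof.* Suppose not. Put $E_1=G$. Given $E_n$, choose $z_n\in C$ for which no $x\in E_n$ satisfies (2.1). Let $E_{n+1}$ consist of the points of $E_n\cup\{z_n\}$ and their pairwise midpoints. The closure of $\bigcup_nE_n$ is convex, so along a subsequence $z_n\xrightarrow{\Delta}x$ with $x$ in this closure. Choose $x_n\in E_n$ with $x_n\to x$.

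By (1.3), the pair $(z_n,x_n)$ satisfies the first inequality of (2.1) for large $n$ in the subsequence. Any $y_n\in[z_n,x_n]$ lies within $d(x_n,x)$ of $[z_n,x]$, so $y_n\xrightarrow{\Delta}x$ and $\theta(y_n)-\theta(z_n)\to0$. Hence the second inequality also holds for large $n$, a contradiction. $\square$

**Lemma 2.2.** *Let $\theta:C\to\mathbb R^m$ be $\Delta$-continuous and $\varepsilon\in(0,1)$. There are a compact convex polytope $Q$ and continuous mappings $\nu:C\to Q$ and $\mu:Q\to C$ such that*
$$|\theta(\mu\nu z)-\theta(z)|\le2\varepsilon,\qquad\forall z\in C.$$

*Proof.* Rescale so that $\operatorname{diam}C\le1$, and fix $o\in C$. For a large integer $N$, put $a=N^{-3/4}$ and $\gamma=\varepsilon/N$. Choose finite sets $\{o\}=G_0\subset G_1\subset\dots\subset G_{N+1}\subset C$ such that $G_j$ contains the set given by Lemma 2.1 for $G_{j-1}$, and also a $\gamma$-net of every segment with endpoints in $G_{j-1}$.

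The functions $r_j=d^2(\cdot,G_j)$ are $2$-Lipschitz, take values in $[0,1]$, and decrease with $j$. For $1\le j\le N$ put
$$e_j=r_{j-1}-r_{j+1}+3\gamma.$$
Say that $x\in G_j$ is *$j$-near* $z$ if $d^2(z,x)\le r_{j-1}(z)+\gamma$.

Let $x$ be $j$-near $z$, let $x'$ be $j$-near $z'$, and put $I=[x,x']$. Since $r_{j+1}(z)\le d^2(z,I)+2\gamma$, inequality (1.2) gives $d^2(x,P_Iz)\le e_j(z)$. The same holds for $x'$ and $z'$. As $P_I$ is nonexpansive,
$$d(x,x')\le d(z,z')+\sqrt{e_j(z)}+\sqrt{e_j(z')}.\tag{2.2}$$

Let $\lambda_j(w)$ be the probability vector on $G_j$ proportional to $(r_{j-1}(w)+\gamma-d^2(w,\cdot))^+$. It is continuous in $w$ and is supported on points $j$-near $w$. Given $z\in C$, put $z_1=w_1=z$ and, for $1\le j\le N$,
$$z_{j+1}=(1-a)z_j\oplus ax_j,\qquad w_{j+1}=(1-a)w_j\oplus a\operatorname{bar}\lambda_j(w_j),$$
where $x_j\in G_j$ satisfies (2.1) for $z_j$ and $G_{j-1}$. Then $|\theta(z_{N+1})-\theta(z)|\le N\gamma=\varepsilon$, while the points $w_j$ depend continuously on $z$. By (1.1), (2.2) and the convexity of balls,
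$$d(z_{j+1},w_{j+1})\le d(z_j,w_j)+a\sqrt{e_j(z_j)}+a\sqrt{e_j(w_j)}.$$

Any sequence with $d(v_j,v_{j+1})\le a$ satisfies
$$\sum_{j=1}^Ne_j(v_j)\le3+r_0(v_1)+r_1(v_2)+\sum_{j=1}^{N-2}\big(r_{j+1}(v_{j+2})-r_{j+1}(v_j)\big)\le5+4aN.$$
Applying this to both sequences and using the Cauchy–Schwarz inequality, we get
$$d(z_{N+1},w_{N+1})\le2a\sqrt{N(5+4aN)}.\tag{2.3}$$

Let $Q$ be the product of the probability simplices on $G_1,\dots,G_N$, and put $\nu z=(\lambda_j(w_j))_{j\le N}$. Define $\mu(\lambda_1,\dots,\lambda_N)=v_{N+1}$, where $v_1=o$ and $v_{j+1}=(1-a)v_j\oplus a\operatorname{bar}\lambda_j$. By (1.1), $d(\mu\nu z,w_{N+1})\le(1-a)^N$. This bound and (2.3) tend to $0$ as $N\to\infty$. Since $\theta$ is uniformly continuous, the claim holds for large $N$. $\square$

**Theorem 2.3.** *Let $C$ be a nonempty bounded closed convex subset of any Hadamard space, and let $K:C\to 2^C$ satisfy K1, K2 and K4. Then there are $x\in C$ and $y\in K(x)$ such that $\theta(x)=\theta(y)$ for every $\Delta$-continuous $\theta:C\to\mathbb R$.*

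*Proof.* Fix a $\Delta$-continuous $\theta:C\to\mathbb R^m$ and $\varepsilon\in(0,1)$, and take $Q,\mu,\nu$ from Lemma 2.2. By K4, the compact set $\mu(Q)$ is covered by finitely many open sets $\{x:d(y_i,K(x))<\varepsilon\}$. Take barycenters of the $y_i$ with respect to a subordinate partition of unity. Since closed neighborhoods of convex sets are convex, this gives a continuous $\psi:\mu(Q)\to C$ with $d(\psi x,K(x))\le\varepsilon$.

By Brouwer's theorem, $\nu\psi\mu$ has a fixed point $\lambda\in Q$. The point $x=\mu\lambda$ satisfies $x=\mu\nu(\psi x)$, so $|\theta(x)-\theta(\psi x)|\le2\varepsilon$. Letting $\varepsilon\to0$, we obtain $x_n\in C$ and $y_n\in K(x_n)$ with $\theta(x_n)-\theta(y_n)\to0$. By Lemma 1.2(i) and K2, the $\Delta$-closed set
$$\{(x,y):y\in K(x),\ \theta(x)=\theta(y)\}$$
is nonempty. Since $m$ is arbitrary, these sets have the finite intersection property. Now apply Lemma 1.2(ii) to $C\times C$. $\square$

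*Remark 2.4.* Under the same hypotheses, suppose that $K(x)=\{y\in C:g_i(x,y)\le0\ \forall i\}$, where each $g_i(\cdot,y)$ is $\Delta$-continuous. The points of Theorem 2.3 then satisfy $K(x)=K(y)$, so $y\in\mathrm{Fix}(K)$. Such problems are therefore feasible in every Hadamard space.

## 3. CONSTRUCTION OF THE SPACE

In this section we construct a space in which the conclusion of Theorem 2.3 cannot be improved to $x=y$. We need four known results.

**Lemma 3.1.** *(i)* ([6], II.11.3) *Gluing a family of Hadamard spaces along isometric copies of one closed convex set gives a Hadamard space.*

*(ii)* ([6], II.4.1) *A complete, simply connected, locally CAT(0) length space is a Hadamard space.*

*(iii)* ([6], II.1.11) *A complete length space is a Hadamard space if and only if it satisfies the CAT(0) four-point condition. This condition passes to pointwise limits of pseudometrics.*

*(iv)* ([1]) *If $Y$ is a Hadamard space and $g:Y\to(0,\infty)$ is convex and Lipschitz, then $Y\times\mathbb R$ with the line element $dy^2+g(y)^2ds^2$ is a Hadamard space.*

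Let $Y$ be a bounded Hadamard space, let $Z\subset A\subset Y$ be nonempty compact convex sets, and put $g=d(\cdot,Z)$. In $Y\times\mathbb R$, take $s$ modulo $2\pi$ when $y\in A$, and forget $s$ when $y\in Z$. Call the quotient $R(Y,A,Z)$. Its distance is the infimum of the lengths, for $dy^2+g^2ds^2$, of finite chains of Lipschitz curves whose consecutive endpoints are identified. This is a branched cover over a convex set, in the spirit of [2].

**Lemma 3.2.** *$R=R(Y,A,Z)$ is a bounded Hadamard space.*

*Proof.* The projection to $Y$ is nonexpansive. The function $e^{is}$ is locally Lipschitz over $Y\setminus Z$, and $s$ is locally Lipschitz over $Y\setminus A$. So the distance is a metric. The space is bounded, since every slice $Y\times\{s\}$ contains $Z$.

If $(y_n,s_n)$ is a Cauchy sequence, then $y_n\to y$. For $y\notin A$ the sequence $s_n$ converges. For $y\in A$ the points $(y_n,s_n)$ approach the compact part of $R$ over $A$. In both cases they converge, so $R$ is complete. Contracting $Y$ geodesically to a point of $Z$ induces a contraction of $R$.

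For $\varepsilon>0$, glue $Z\times[0,\varepsilon]$ to $Y$ along $Z\times\{0\}$ and put
$$R_\varepsilon=R\big(Y\cup(Z\times[0,\varepsilon]),\ A\cup(Z\times[0,\varepsilon]),\ Z\times\{\varepsilon\}\big).$$
This space is complete and contractible for the same reasons. Its warping function $g_\varepsilon$ equals $g+\varepsilon$ on $Y$. We check that $R_\varepsilon$ is locally CAT(0).

Over $Z\times(0,\varepsilon]$ it is the product of $Z$ and a Euclidean disc. For the other points, put $Y'=Y\cup(Z\times[0,\varepsilon/2])$ and $A'=A\cup(Z\times[0,\varepsilon/2])$. Let $W$ be $Y'\times\mathbb R$ warped by $g_\varepsilon$, which is a Hadamard space by Lemma 3.1(iv). Since $P_{A'}$ does not increase $g_\varepsilon$, the set $A'\times\mathbb R$ is a nonexpansive retract of $W$, hence convex.

Over $Y\setminus A$ the space $R_\varepsilon$ is locally isometric to $W$. Near $(y,s)$ with $y\in A$, it consists of small balls of $W$ about the points $(y,s+2\pi j)$, $j\in\mathbb Z$, glued along their intersections with $A'\times\mathbb R$. By Lemma 3.1(i) and (ii), $R_\varepsilon$ is a Hadamard space.

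The natural mapping $R_\varepsilon\to R$ is nonexpansive. Conversely, a chain in $R$ becomes a chain in $R_\varepsilon$ once each jump over $Z$ is replaced by a path of length at most $2\varepsilon$. Its new length tends to the old one as $\varepsilon\to0$. So the distances of $R_\varepsilon$ converge pointwise on $Y\times\mathbb R$ to that of $R$, and Lemma 3.1(iii) applies. $\square$

Write points of $\mathbb R^3$ as $(\rho,h)$ with $\rho=(\rho_1,\rho_2)$. Put $\xi=\rho_1+\rho_2$ and $m(\rho)=9+\rho_1-\rho_2$. Consider the polytope
$$F_0=\{\rho_1,\rho_2\ge0,\ \ \xi\le8,\ \ 0\le h\le9+\rho_1+2\rho_2\}$$
and its convex subsets
$$A=\{h=0\},\qquad B=\{h\le m(\rho)\},\qquad Z_1=\{h=\rho_1=0\},\qquad Z_2=\{\rho_2=0\}.$$
Then $Z_1\subset A\subset B$, $Z_2\subset B$ and $Z_1\cap Z_2=\{0\}$. We have $P_A(\rho,h)=(\rho,0)$, and for points of $F_0\setminus B$,
$$P_B(\rho,h)=(\rho_1+r,\ \rho_2-r,\ h-r),\qquad r=\tfrac13(h-m(\rho))\in(0,\rho_2].$$
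Both projections preserve $\xi$. On the edge $c(\xi)=(0,\xi,9+2\xi)$ they are
$$P_Bc(\xi)=(\xi,0,9+\xi)\in Z_2,\qquad P_Ac(\xi)=(0,\xi,0)\in Z_1.\tag{3.1}$$
As functions of the arc length $\ell=\sqrt5\,\xi$, the distances from $c(\xi)$ to $B$ and to $A$ are affine, with slopes $\sqrt{3/5}$ and $\sqrt{4/5}$.

In a separate Euclidean plane with orthonormal coordinates $(\ell,v)$, introduce the linear coordinates
$$u=\frac{\ell-\sqrt{3/2}\,v}{\sqrt5},\qquad w=\frac{\ell-2v}{\sqrt5}.$$
Glue the triangle $\Phi=\{4\le w\le u\le8\}$ to $F_0$ by identifying $(u,w)=(\xi,\xi)$ with $c(\xi)$. The result $F$ is a compact Hadamard space.

A shortest path from $(\ell,v)\in\Phi$ to $B$ leaves $\Phi$ at the minimizer $\ell'$ of $\sqrt{(\ell-\ell')^2+v^2}+\sqrt{3/5}\,\ell'$. This minimizer is $\ell'=\ell-\sqrt{3/2}\,v$. For $A$ the same computation gives $\ell'=\ell-2v$. Therefore
$$P_B(u,w)=P_Bc(u),\qquad P_A(u,w)=P_Ac(w).\tag{3.2}$$

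Put $g_i=d(\cdot,Z_i)$ on $F$, and let $Y=R(F,B,Z_2)$, with angle $t$. The parts $\tilde A$ and $\tilde Z_1$ of $Y$ over $A$ and $Z_1$ are compact. They are also convex. Indeed, $P_B$ does not increase $g_2$, and on $B$ the function $g_2=\rho_2$ is preserved by $P_A$ and $P_{Z_1}$. So $P_AP_B$ and $P_{Z_1}P_B$ induce nonexpansive retractions of $Y$ onto these two sets.

By Lemma 3.2, $\hat M=R(Y,\tilde A,\tilde Z_1)$ is a Hadamard space. It is the quotient of $F\times\mathbb R^2$, with the line element
$$dy^2+g_1(y)^2ds^2+g_2(y)^2dt^2,\tag{3.3}$$
by the following rules:

- $s$ is taken modulo $2\pi$ over $A$, and is forgotten over $Z_1$;
- $t$ is taken modulo $2\pi$ over $B$, and is forgotten over $Z_2$.

Let $M_0$ and $M_B$ be the parts of $\hat M$ over $F_0$ and $B$. The set $M_0$ is convex, because $P_{F_0}$ increases neither $g_1$ nor $g_2$. We keep the triangle over one quadrant only, and define
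$$M=M_0\cup\big(\Phi\times[0,\infty)^2\big)$$
with the induced length metric. We write $o$ for the single point over $0\in F$.

**Lemma 3.3.** *$M$ is a bounded Hadamard space of dimension five.*

*Proof.* Every point of $M$ is within $\operatorname{diam}F$ of $o$. The set $M$ is closed in $\hat M$, so it is complete. Contracting $F$ geodesically to $0$ contracts $M$.

Near a point over $F\setminus\Phi$, the spaces $M$ and $\hat M$ coincide. Let $O$ be a small closed ball of $\hat M$ about a point of $M$ over $\Phi$. It misses $M_B$, so $s$ and $t$ are real coordinates on $O$. The set $O\cap\{s,t\ge0\}$ is convex, because $(y,s,t)\mapsto(y,s^+,t^+)$ does not increase lengths. Hence $O\cap M$ is the union of the two closed convex sets $O\cap M_0$ and $O\cap\{s,t\ge0\}$, glued along their intersection. Lemma 3.1(i) and (ii) show that $M$ is a Hadamard space.

Finally, $M$ is covered by Lipschitz images of $F_0\times\mathbb R^2$ and $\Phi\times[0,\infty)^2$, and it contains an open subset of $\mathbb R^5$. So its Hausdorff and covering dimensions are five. $\square$

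**Lemma 3.4.** *Let $x_n=(y_n,s_n,t_n)\in M$, where $y_n\to y$, $e^{is_n}\to e^{is}$ and $e^{it_n}\to e^{it}$.*

*(i) If $s_n\to s$ and $t_n\to t$, then $x_n\to(y,s,t)$.*

*(ii) If $s_n\to s$ and $|t_n|\to\infty$, then $x_n\xrightarrow{\Delta}(P_By,s,t)$.*

*(iii) If $|s_n|\to\infty$, then $x_n\xrightarrow{\Delta}(P_Ay,s,t)$.*

*Proof.* Part (i) is clear. For (ii), put $x=(P_By,s,t)$. Since $t$ is periodic over $B$, we have $(P_By_n,s_n,t_n)\to x$. Hence $\limsup d(x_n,x)\le d(y,B)$.

Fix $x'=(y',s',t')\in M$. Let $\delta_n$ be the minimum of $d(\cdot,B)$ on the projection of $[x_n,x']$ to $F$. If $\delta_n>0$, then $t$ is a real coordinate along this segment and $g_2\ge\delta_n$ on it. So $\delta_n|t_n-t'|\le\operatorname{diam}M$. It follows that $\delta_n\to0$, and
$$\liminf d(x_n,x')\ge\lim\big(d(y_n,B)-\delta_n\big)=d(y,B).$$
This proves (1.3). Part (iii) follows in the same way, with $A,g_1,s$ in place of $B,g_2,t$. $\square$

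*Remark 3.5.* Every sequence in $M$ has a subsequence of one of these three types. So $\Delta$-continuity can be tested on such sequences. A sequence of type (ii) or (iii) eventually leaves each compact subset of $M\setminus M_B$, and its $\Delta$-limit lies in $M_B$. Consequently, a continuous mapping is $\Delta$-continuous if it agrees with a $\Delta$-continuous mapping outside a compact subset of $M\setminus M_B$.

## 4. THE SHARP LIPSCHITZ CONSTANT

In this section we define a mapping of $M$ with two fixed points of opposite indices, and then cancel them. By (3.1) and (3.2), a sequence over $\Phi$ of type (ii) retains only $(u,s)$ in the limit. One of type (iii) retains only $(w,e^{it})$. We may therefore shear these two pairs independently. The shear is modeled on Kinoshita's contractible continuum without the fixed point property [13]. The cancellation follows the classical method of Hopf and Wecken (see [7]).

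Let $\tau:[0,8]\to[0,8]$ be the piecewise linear function with nodes
$$(0,0),\quad(3,0),\quad(4,4),\quad(\tfrac{11}2,4),\quad(\tfrac{13}2,8),\quad(8,8).$$
Put $\kappa=\tau(\xi)/\xi$, with $\kappa=0$ at $\xi=0$, and
$$\alpha(\xi)=\frac{\xi-7}8,\quad\beta(\xi)=\frac{5-\xi}8,\quad\eta(\xi)=\min\{1,(\xi-2)^+\},\quad k(s)=\min\{1,(2-s)^+\}.$$
Define $\sigma:F_0\to F_0$ by $\sigma(\rho,h)=(\kappa\rho,\eta(\xi)h^*)$, where
$$h^*=\begin{cases}h\,m(\kappa\rho)/m(\rho),&h\le m(\rho),\\ 9+\kappa(h-9),&h\ge m(\rho).\end{cases}$$

The mapping $\sigma$ is Lipschitz, sends each of $A,B,Z_1,Z_2$ into itself, and commutes with $P_A$. It also commutes with $P_B$. To see this, fix $\xi$ and consider the points with $h\ge m(\rho)$. For $\xi\ge3$, the mapping acts on them as a homothety centered at $(0,0,9)$, a point of the plane $h=m(\rho)$. For $\xi\le3$, it sends them all to one point of $B$. Moreover, $\sigma c(\xi)=c(\tau(\xi))$ for $\xi\ge3$.

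Define $T_1:M\to M$ by
$$T_1(y,s,t)=\big(\sigma y,\ s+\alpha(\xi),\ t+\beta(\xi)\big),\qquad y\in F_0,\tag{4.1}$$
$$T_1((u,w),s,t)=\big((u',w'),\ s+\alpha(u),\ t+\beta(w)\big),\qquad(u,w)\in\Phi,\ s,t\ge0,\tag{4.2}$$
where
$$w'=\tau(w)+k(s)\big(\tau(u)-\tau(w)\big),\qquad u'=\tau(u)-k(t)\big(\tau(u)-w'\big).$$
The set $U=\{4<w<u<8,\ s>0,\ t>0\}$ is open in $M$. We identify it with a convex open subset of $\mathbb R^4$ through $(u,w,s,t)$.

**Lemma 4.1.** *$T_1$ is well defined, Lipschitz and $\Delta$-continuous. Its only fixed points are $o$ and $p=(7,5,\frac74,\frac53)\in U$. The Jacobian determinant of $x\mapsto T_1x-x$ at $p$ is negative.*

*Proof.* Formula (4.1) respects the identifications, because $\sigma$ preserves $A,B,Z_1,Z_2$. In (4.2) we have $4\le w'\le u'\le8$. If $s\le1$ or $t\le1$, then $u'=w'$ and the image lies in $M_0$. Otherwise both new angles are positive, since $|\alpha|,|\beta|<1$. The two formulas agree when $u=w$.

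Since $\sigma(Z_i)\subset Z_i$, we have $g_i(\sigma y)\le\operatorname{Lip}(\sigma)g_i(y)$. By (3.3), $T_1$ is Lipschitz on $M_0$. On $\Phi$ the functions $g_i$ lie between two positive constants, so (4.2) multiplies lengths by a bounded factor. As $M_0$ is convex, $T_1$ is Lipschitz on $M$.

We test $\Delta$-continuity on sequences of types (ii) and (iii). In $M_0$ it holds because $P_A$ and $P_B$ commute with $\sigma$ and preserve $\xi$. Now let $x_n=((u_n,w_n),s_n,t_n)$ with $s_n,t_n\ge0$ and $(u_n,w_n)\to(u,w)$. We may assume that $(u_n',w_n')$ converges. Below, a dot stands for a forgotten angle.

In type (ii), eventually $k(t_n)=0$, so $u_n'=\tau(u_n)$. By (3.1), (3.2) and Lemma 3.4,
$$x_n\xrightarrow{\Delta}x=(P_Bc(u),s,\cdot),\qquad T_1x_n\xrightarrow{\Delta}\big(P_Bc(\tau(u)),s+\alpha(u),\cdot\big)=T_1x.$$
In type (iii), eventually $k(s_n)=0$, so $w_n'=\tau(w_n)$. Likewise,
$$x_n\xrightarrow{\Delta}x=(P_Ac(w),\cdot,t),\qquad T_1x_n\xrightarrow{\Delta}\big(P_Ac(\tau(w)),\cdot,t+\beta(w)\big)=T_1x.$$

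At a fixed point in $M_0$ we have $\tau(\xi)=\xi$, so $\xi\notin\{5,7\}$. Then neither $\alpha(\xi)$ nor $\beta(\xi)$ lies in $2\pi\mathbb Z$. Both angles must therefore be forgotten, and the point is $o$.

At a fixed point outside $M_0$ we have $\alpha(u)=\beta(w)=0$, so $(u,w)=(7,5)$. Then $w'=5$ forces $k(s)=\frac14$, and $u'=7$ forces $k(t)=\frac13$. This gives $p$. Near $p$,
$$T_1x-x=\Big(8-(2-t)(4s-4)-u,\ \ 12-4s-w,\ \ \frac{u-7}8,\ \ \frac{5-w}8\Big).$$
Its Jacobian determinant at $p$ is
$$\det\begin{pmatrix}-1&0&-\frac43&3\\0&-1&-4&0\\ \frac18&0&0&0\\0&-\frac18&0&0\end{pmatrix}=-\frac3{16}.\qquad\square$$

Next we move the fixed point $o$ to the point $q=(6,5,1,1)\in U$.

**Lemma 4.2.** *There is a Lipschitz, $\Delta$-continuous mapping $T_2:M\to M$ whose only fixed points are $p$ and $q$. It equals $T_1$ near $p$ and is constant near $q$.*

*Proof.* Extend $\xi$ to $\Phi$ by $\xi=u$, and regard it as a Lipschitz function on $M$. By Lemma 3.4, $\min\{\xi,4\}$ is $\Delta$-continuous. Note that $T_1=o$ on $\{\xi\le2\}$.

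Put $o'=(c(0),1,1)$. The slice $s=t=1$ is an isometric copy of $F$. In it, the segment $[o',q]$ follows $c$ from $0$ to $4$ and then runs straight in $\Phi$. Along this segment $\xi$ increases from $0$ to $6$.

The compact set $\Gamma=[o',q]\cap\{\xi\ge1\}$ misses $M_B$ and $p$. It also misses $T_1([o',q])$. Indeed, points of $\Gamma$ have the unique coordinate $s=1$, and $T_1$ shifts $s$ by a nonzero amount at every point of $[o',q]$.

Let $\gamma:[0,1]\to M$ be a Lipschitz parametrization of $[o,o']\cup[o',q]$, from $o$ to $q$. For small $\varepsilon>0$ put
$$\chi_0=\min\{2,(4-2\xi)^+\},\qquad\chi_1=\min\{2,(3-d(\cdot,\Gamma)/\varepsilon)^+\},\qquad\chi=\max\{\chi_0,\chi_1\}.$$
Define
$$T_2x=\begin{cases}T_1\big((1-\chi_1(x))x\oplus\chi_1(x)o'\big),&\chi(x)\le1,\\ \gamma(\chi(x)-1),&\chi(x)\ge1.\end{cases}$$
If $0<\chi_1(x)\le 1$, then $x$ is within $3\varepsilon$ of some $\bar x\in\Gamma$. By (1.1),
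$$d\big((1-\chi_1(x))x\oplus\chi_1(x)o',\ [o',\bar x]\big)\le3\varepsilon.\tag{4.3}$$

Both formulas give $o$ when $\chi(x)=1$. This is clear if $\chi_1(x)=1$. Otherwise $\xi(x)=\frac32$, and for small $\varepsilon$ the argument of $T_1$ has $\xi\le2$, by (4.3) if $\chi_1(x)>0$. Hence $T_2$ is well defined and Lipschitz.

For small $\varepsilon$, the support of $\chi_1$ is a compact subset of $M\setminus M_B$ that misses $p$. Outside it, $T_2$ agrees with the $\Delta$-continuous mapping equal to $T_1$ on $\{\xi\ge\frac32\}$ and to $\gamma(\chi_0-1)$ on $\{\xi\le\frac32\}$. So $T_2$ is $\Delta$-continuous by Remark 3.5. It equals $T_1$ near $p$ and equals $q$ near $q$.

Let $T_2x=x$. If $\chi(x)\ge1$, then $x$ lies on $\gamma$, so $\chi(x)=2$ and $x=q$. If $\chi(x)<1$ and $\chi_1(x)=0$, then $T_1x=x\ne o$, so $x=p$. In the remaining case, $x$ is within $3\varepsilon$ of $\Gamma$ and, by (4.3), within $3\varepsilon\operatorname{Lip}(T_1)$ of $T_1([o',q])$. This is impossible for small $\varepsilon$. $\square$

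**Theorem 4.3.** *The bounded five-dimensional Hadamard space $M$ has a Lipschitz, $\Delta$-continuous self-mapping $T$ without fixed points.*

*Proof.* Let $D\subset U$ be a compact convex subset of $\mathbb R^4$ with $p$ and $q$ in its interior. Take a smooth function $\omega$, compactly supported in $U$ and equal to $1$ near $D$. For $x\in D$, let $\phi_x$ be the time-one flow of the vector field $\omega(\cdot)(p-x)$, extended by the identity to a homeomorphism of $M$. Then $\phi_x(y)=y+p-x$ for $y$ near $x$.

The mapping $E:D\to M$, $E(x)=\phi_x(T_2x)$, takes the value $p$ only at $p$ and $q$. Near these points $E(x)=p+T_2x-x$. By Lemmas 4.1 and 4.2, its local degrees there are $-1$ and $(-1)^4=1$. So $E$ represents zero in $H_4(M,M\setminus\{p\})\cong\mathbb Z$, and $E|_{\partial D}$ represents zero in $H_3(M\setminus\{p\})$.

The space $M$ is contractible, and $p$ has a neighborhood homeomorphic to $\mathbb R^4$. Hence $M\setminus\{p\}$ is simply connected by van Kampen's theorem, and
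$$H_2(M\setminus\{p\})\cong H_3(M,M\setminus\{p\})=0.$$
By the Hurewicz theorem, $E|_{\partial D}$ extends to a continuous mapping $\bar E:D\to M\setminus\{p\}$. Then $T_3x=\phi_x^{-1}(\bar Ex)$ is continuous on $D$, has no fixed point, and equals $T_2$ on $\partial D$.

It remains to make this extension Lipschitz. Approximate $T_3$ uniformly by a Lipschitz mapping $T_4:D\to M$, using barycenters and a fine Lipschitz partition of unity. Let $\lambda:D\to[0,1]$ be Lipschitz, equal to $0$ on $\partial D$ and to $1$ outside a thin collar of $\partial D$. Put
$$Tx=(1-\lambda(x))T_2x\oplus\lambda(x)T_4x\quad\text{on }D,\qquad T=T_2\quad\text{outside }D.$$
With a fine approximation and a thin collar, $T$ is as close to $T_3$ on $D$ as we wish. Since $\min_Dd(x,T_3x)>0$, we can arrange that $T$ has no fixed point. It is Lipschitz, and it is $\Delta$-continuous by Remark 3.5. $\square$

**Theorem 4.4.** *Let $L\ge0$.*

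*(i) If $L\le1$, then every $K:C\to2^C$ satisfying K1–K3 on a nonempty bounded closed convex subset $C$ of a Hadamard space has a fixed point.*

*(ii) If $L>1$, then there are a bounded finite-dimensional Hadamard space $C$ and an $L$-Lipschitz, $\Delta$-continuous mapping $\hat T:C\to C$ without fixed points. Thus $K(x)=\{\hat Tx\}$ satisfies K1–K3, and $\mathrm{QEP}(f,K)$ has no solution for any bifunction $f$.*

*Proof.* (i) This is the usual contraction argument. Fix $z\in C$ and $t\in(0,1)$, and let $K_t(x)$ be the closure of $\{(1-t)y\oplus tz:y\in K(x)\}$. By (1.1), $K_t$ is a contraction for the Hausdorff distance. By Nadler's theorem [19], every such contraction of a complete metric space, with nonempty closed bounded values, has a fixed point. So there is $x_t\in C$ with $d(x_t,K(x_t))\le t\operatorname{diam}C$. Let $t\to0$ and use Lemma 1.2(i) and K2.

(ii) Take $T$ from Theorem 4.3, and choose $N$ with $L^N\ge\operatorname{Lip}(T)$. Let $C=M^N$ with the metric
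$$d_C^2(x,x')=\sum_{i=1}^NL^{2i}d^2(x_i,x_i').$$
This is a bounded Hadamard space of dimension $5N$. The mapping
$$\hat T(x_1,\dots,x_N)=(Tx_N,x_1,\dots,x_{N-1})$$
is $\Delta$-continuous, and
$$d_C^2(\hat Tx,\hat Tx')\le L^{2+2N}d^2(x_N,x_N')+\sum_{i=1}^{N-1}L^{2i+2}d^2(x_i,x_i')=L^2d_C^2(x,x').$$
A fixed point of $\hat T$ would satisfy $x_1=\dots=x_N=Tx_N$, which is impossible. $\square$

The dimension in (ii) grows as $L\to1$. We do not know whether it can be kept bounded. We finish by showing that the constraint sets can be taken to be balls, as they are in Example 4.4 of [18].

**Example 4.5.** Let $L>1$, and take $C$ and $\hat T$ from Theorem 4.4(ii). If $d_C(x_n,\hat Tx_n)\to0$, then a $\Delta$-cluster point of $\{x_n\}$ would be fixed by $\hat T$. So there is $r$ with $0<r<\inf_xd_C(x,\hat Tx)$. Put
$$K(x)=\{y\in C:d_C(y,\hat Tx)\le r\}.$$
This mapping satisfies K1, and K3 with the constant $L$. It satisfies K2 because $\{(y,z):d_C(y,z)\le r\}$ is closed and convex in $C\times C$, hence $\Delta$-closed. By the choice of $r$, $\mathrm{Fix}(K)=\emptyset$. Nevertheless, by Theorem 2.3, some point $x$ cannot be distinguished from a point of $K(x)$ by any $\Delta$-continuous function.
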